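\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Zeno Trajectories of Generic Linear Hybrid Systems\\ with a Prescribed Blocking Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeno behavior is studied for hybrid systems with a linear flow, a hyperplane guard, and a linear reset. Clark showed that Zeno is absent when the blocking set, the subspace of states that resets never remove from the guard, is trivial. Here the blocking set may be any proper subspace of the guard, in any dimension. Among the systems with a given blocking set there is an open set of full measure on which a Zeno trajectory exists if and only if one of finitely many explicit polynomials has a zero in $(0,1)$. There is one polynomial for each real eigenvalue of the reset on the blocking set. A small divisor argument shows that the non-real eigenvalues generically contribute nothing.

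For invertible resets that do not preserve the guard, it is also shown that trivial blocking is necessary if Zeno is to be absent for every linear flow. Finally, a necessary and sufficient condition for Zeno is given for non-degenerate affine systems with a trivially blocking reset, in every dimension $n\ge2$.
\end{abstract}

\noindent\textbf{Keywords:} Hybrid systems, Zeno trajectories, Poincar\'e difference equations, Small divisors

\section{Introduction}\label{sec:intro}
The usual forms of the hybrid maximum principle require a trajectory to have finitely many resets on a bounded time interval. When the state triggers the resets, this is a property of the dynamics and has to be checked. The simplest setting for the question is the linear hybrid system
\begin{equation}\label{eq:system}
	\begin{cases}
		\dot x = Ax, & \lambda^\top x\ne0,\\
		x^+ = Cx, & \lambda^\top x=0,
	\end{cases}
\end{equation}
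where $x\in\R^n$ and $\lambda\neq0$. Its \emph{guard} and \emph{blocking set} are
\begin{equation*}
	\Sigma=\{x:\lambda^\top x=0\},\qquad
	\Sigma_\infty=\{x:\lambda^\top C^jx=0\text{ for all }j\ge0\}.
\end{equation*}
The system is \emph{trivially blocking} if $\Sigma_\infty=\{0\}$. Clark \cite[Theorem 4]{clark} showed that a trivially blocking system with invertible $C$ has no Zeno trajectory. That theorem is silent when $\Sigma_\infty\ne\{0\}$. This case arises, for instance, when a constant drift is added to the flow and then absorbed into an extra state. Which of these systems are Zeno?

Much of the literature on Zeno gives conditions near a Zeno equilibrium or asks for a certificate. Examples are the constant approximations of \cite{aas}, the homogeneity conditions of \cite{goebel_teel}, and the Lyapunov conditions of \cite{lamperski_ames,moeller_ames}. Necessary and sufficient conditions for a class of hybrid automata, phrased through an auxiliary continuous system, appear in \cite{heymann}. Two works are closer to ours. Ba\~nos et al.\ \cite{banos} exclude Zeno for reset control systems with strictly proper plants. There the reset is a coordinate projection whose fixed points are deleted from the guard. Clark \cite[Theorems 5 and 7]{clark} states sufficient conditions for Zeno in planar affine systems. We know of no earlier necessary and sufficient condition, in terms of $(A,C,\lambda)$, that covers blocking sets of arbitrary dimension.

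Our condition is spectral. Let $\chi$ be the characteristic polynomial of $C$ on $\R^n/\Sigma_\infty$. To an eigenvector $v$ of $C|_{\Sigma_\infty}$, with eigenvalue $\mu$, attach the polynomial
\begin{equation}\label{eq:intro_P}
	P_v(s)=\chi(\mu s)\,\lambda^\top(\mu sI-C)^{-1}Av .
\end{equation}
Assuming that $\Sigma_\infty\ne\Sigma$ and that $C$ is invertible on $\Sigma_\infty$, we prove the following.
\begin{itemize}
	\item Under explicit regularity conditions, \eqref{eq:system} has a Zeno trajectory if and only if $P_v$ has a zero in $(0,1)$ for some \emph{real} eigenvector $v\in\Sigma_\infty$. These zeros are exactly the decay rates of the times between resets. For each prescribed blocking set, the criterion holds on an open set of systems of full measure. Every trivially blocking system is regular, and Clark's theorem is the case in which there are no polynomials to test.
	\item Zeno is absent for all $A$ if and only if the system is trivially blocking.
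	\item The effect of a non-real eigenvalue depends on the arithmetic of its argument. If $C$ rotates a two-dimensional blocking set, then the matrices $A$ that produce Zeno form a null set for almost every angle. They contain a nonempty open set for every rational multiple of $\pi$.
	\item For the affine flow $\dot x=Ax+b$ with a trivially blocking reset, Zeno is decided by the single polynomial $\lambda^\top\adj(sI-C)b$, provided that it has degree $n-1$ and does not vanish at $0$ or $1$.
\end{itemize}
The classification is generic. A null set of systems, described in \S\ref{sec:conclusion}, is left undecided.

Several tools are borrowed. The selection of a dominant eigendirection is a Poincar\'e--Perron argument, see \cite{coffman}. For asymptotically constant recurrences, positive solutions are known to decay at a nonnegative characteristic root \cite{kgp,obaya_pituk}, and our necessary condition for real eigenvalues is a version of this fact. The main difficulty lies with non-real eigenvalues. They lead to a quasi-periodic recurrence whose first and last coefficients come arbitrarily close to zero. We average it with slowly varying weights, in the spirit of Patterson \cite{patterson}, and reduce the result to a cohomological equation, as is done for the Maryland model \cite{gfp,simon}. We then show that the solution of that equation almost never has the required positivity.

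Section \ref{sec:prelim} fixes the solution concept and notation. Section \ref{sec:near} derives a recurrence for the times between resets and constructs Zeno trajectories. Section \ref{sec:exclusion} contains the obstructions to Zeno. The main result, Theorem \ref{thm:main}, is proved in \S\ref{sec:classification}, along with the converse of Clark's theorem. Affine systems are treated in \S\ref{sec:affine}, examples in \S\ref{sec:examples}, and open questions in \S\ref{sec:conclusion}.

\section{Preliminaries on Linear Hybrid Systems}\label{sec:prelim}
The subspace $\Sigma_\infty$ is invariant under $C$. The following is in force throughout.

\begin{ass}\label{ass:main}
	$\Sigma_\infty\ne\Sigma$, and the restriction of $C$ to $\Sigma_\infty$ is invertible.
\end{ass}

The first part says that $\lambda^\top$ is not a left eigenvector of $C$. Both parts hold for every trivially blocking system with $n\geq2$, even if $C$ is singular.

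A trajectory with infinitely many resets is described by the states $x_k$ just before the resets and the \emph{gaps} $\tau_k\ge0$ between them. These satisfy
\begin{equation}\label{eq:orbit}
	x_k\in\Sigma,\qquad x_{k+1}=e^{\tau_kA}Cx_k,\qquad e^{tA}Cx_k\notin\Sigma\ \text{ for }0<t<\tau_k .
\end{equation}

\begin{definition}[Zeno Trajectories]
	A trajectory is \emph{Zeno} if $\sum_k\tau_k<\infty$ and $\tau_k>0$ for infinitely many $k$. Its \emph{rate} is $\limsup_k\tau_k^{1/k}\in[0,1]$.
\end{definition}

This notion of Zeno agrees with \cite[Definitions 3 and 4]{clark}. A Zeno trajectory has $x_k\ne0$ for all $k$, because $x_k=0$ forces all later gaps to vanish.

\begin{remark}
	One may also require that $\tau_k=0$ whenever $Cx_k\in\Sigma$. Our results hold with or without this convention. The obstructions use only \eqref{eq:orbit}, and the trajectories that we construct have $Cx_k\notin\Sigma$ for all $k$.
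\end{remark}

Put $m=n-\dim\Sigma_\infty\ge2$. The rows $\lambda^\top,\lambda^\top C,\dots,\lambda^\top C^{m-1}$ are independent, and their common kernel is $\Sigma_\infty$. The monic characteristic polynomial $\chi(s)=\sum_{h=0}^m\chi_hs^h$ of $C$ on $\R^n/\Sigma_\infty$ satisfies $\lambda^\top\chi(C)=0$. Define the rows
\begin{equation*}
	L_j=\sum_{h=j+1}^m\chi_h\,\lambda^\top C^{h-1-j},\qquad 0\le j\le m-1.
\end{equation*}
They are independent, $L_{m-1}=\lambda^\top$, and $\bigl(\sum_js^jL_j\bigr)(sI-C)=\chi(s)\lambda^\top$.

\begin{definition}[Gap Polynomials]
	A \emph{blocking eigenpair} $(\mu,v)$ is an eigenvalue of $C|_{\Sigma_\infty}$ together with an eigenvector in the complexification of $\Sigma_\infty$. The eigenvector is taken to be real when $\mu$ is real. The \emph{gap polynomial} of the pair is
	\begin{equation*}
		P_v(s)=\sum_{j=0}^{m-1}(\mu^jL_jAv)\,s^j .
	\end{equation*}
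	The blocking eigenvalues are \emph{separated} if they are simple eigenvalues of $C|_{\Sigma_\infty}$ and two of them have the same modulus only when they are complex conjugates.
\end{definition}

This is the polynomial \eqref{eq:intro_P}. Its coefficient of $s^{m-1}$ is $\mu^{m-1}\lambda^\top Av$. As $A$ runs through the real matrices, $Av$ runs through $\R^n$ if $\mu$ is real. It runs through $\CC^n$ otherwise, since $v$ and $\bar v$ are then independent. Hence the linear map
\begin{equation}\label{eq:onto}
	A\longmapsto P_v
\end{equation}
is onto the real, respectively complex, polynomials of degree less than $m$.

\section{Dynamics near the Blocking Set}\label{sec:near}
If a sequence satisfies $y_{k+1}=Cy_k+u_k$, then
\begin{equation}\label{eq:variation}
	\lambda^\top y_{k+h}=\lambda^\top C^hy_k+\sum_{j=0}^{h-1}\lambda^\top C^{h-1-j}u_{k+j}.
\end{equation}
Multiplying by $\chi_h$ and summing over $h$ removes the first term on the right:
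\begin{equation}\label{eq:eliminate}
	\sum_{h=0}^m\chi_h\,\lambda^\top y_{k+h}=\sum_{j=0}^{m-1}L_ju_{k+j}.
\end{equation}
For a trajectory, these identities apply with $y_k=x_k$ and $u_k=(e^{\tau_kA}-I)Cx_k$, and their left sides vanish.

\subsection{A Recurrence for the Gaps}
\begin{lemma}\label{lem:distance}
	There is a constant $K$, depending only on $(A,C,\lambda)$, such that
	\begin{equation*}
		\dist(x_k,\Sigma_\infty)\le K(\tau_k+\dots+\tau_{k+m-2})\,|x_k|
	\end{equation*}
	whenever $\tau_k+\dots+\tau_{k+m-2}\le1$.
\end{lemma}
\begin{proof}
	For $0\le j\le m-2$ we have $|x_{k+j}|=O(|x_k|)$, and so $|u_{k+j}|=O(\tau_{k+j}|x_k|)$. By \eqref{eq:variation}, the claimed bound holds for $\max_{h<m}|\lambda^\top C^hx_k|$. This maximum is a norm on $\R^n/\Sigma_\infty$.
\end{proof}

\begin{remark}\label{rmk:dwell}
	For a trivially blocking system, Lemma \ref{lem:distance} says that $n$ consecutive resets of a nonzero state take time at least $\min(1,1/K)$. This gives \cite[Theorem 4]{clark} without any invertibility of $C$.
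\end{remark}

When $\Sigma_\infty\neq\{0\}$, the gaps of a Zeno trajectory satisfy a linear recurrence up to a small relative error.

\begin{definition}[Approximate Solutions]
	Let $P(s)=\sum_{j<m}a_js^j$ be a complex polynomial, $\theta\in\R$, and $\eps>0$. A summable sequence $\tau_k\ge0$ with infinitely many positive terms is an \emph{$\eps$-solution for $(P,\theta)$} if there are \emph{phases} $\omega_k\in\CC$, $|\omega_k|=1$, such that for all $k\ge0$
	\begin{equation}\label{eq:approx}
		|\omega_{k+1}-e^{\ii\theta}\omega_k|\le\eps,\qquad
		\Bigl|\sum_{j=0}^{m-1}\re(\omega_ka_j)\,\tau_{k+j}\Bigr|\le\eps\sum_{j=0}^{m-1}\tau_{k+j}.
	\end{equation}
	Its rate is again $\limsup_k\tau_k^{1/k}$.
\end{definition}

\begin{lemma}\label{lem:recurrence}
	Suppose that the blocking eigenvalues are separated. For each Zeno trajectory there are a blocking eigenpair $(\mu,v)$ and nonzero scalars $\zeta_k$, real if $\mu$ is real, such that
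	\begin{equation*}
		x_k=\re(\zeta_kv)+o(|\zeta_k|).
	\end{equation*}
	For every $\eps>0$, some tail of $(\tau_k)$ is an $\eps$-solution for $(P_v,\arg\mu)$ with phases $\omega_k=\mu\zeta_k/|\mu\zeta_k|$.
\end{lemma}
\begin{proof}
	Let $z_k$ be the orthogonal projection of $x_k$ onto $\Sigma_\infty$. Since $\tau_k\to0$, Lemma \ref{lem:distance} gives $x_k=z_k+o(|x_k|)$. Thus $z_k\ne0$ for large $k$, and
	\begin{equation}\label{eq:perron}
		z_{k+1}=Cz_k+o(|z_k|).
	\end{equation}
	Split $\Sigma_\infty=E_1\oplus\dots\oplus E_d$ into the invariant lines and planes belonging to the moduli $\rho_1<\dots<\rho_d$ of the eigenvalues. Give $E_h$ a norm in which $C$ multiplies lengths by $\rho_h$.

	Fix $h<d$. Let $\alpha_k$ be the sum of the norms of the first $h$ components of $z_k$, and let $\beta_k$ be the sum for the others. Then
	\begin{equation*}
		\alpha_{k+1}\le\rho_h\alpha_k+o(\alpha_k+\beta_k),\qquad
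		\beta_{k+1}\ge\rho_{h+1}\beta_k-o(\alpha_k+\beta_k).
	\end{equation*}
	If $\beta_k$ is not $o(\alpha_k)$, there is $B>0$ with $\alpha_k\le B\beta_k$ for infinitely many $k$. For such $k$,
	\begin{equation*}
		\frac{\alpha_{k+1}}{\beta_{k+1}}\le\frac{\rho_h}{\rho_{h+1}}\,\frac{\alpha_k}{\beta_k}+o(1).
	\end{equation*}
	So the bound $\alpha_k\le B\beta_k$ eventually persists, and then $\alpha_k/\beta_k\to0$. Hence, for each $h$, either $\beta_k=o(\alpha_k)$ or $\alpha_k=o(\beta_k)$.

	Take the least $h\le d$ for which the components after the $h$th are $o(|z_k|)$. By this dichotomy, so are the components before it. Write the $E_h$-component as $\re(\zeta_kv)$, changing finitely many $\zeta_k$ if they vanish. This proves the first claim, and \eqref{eq:perron} gives $\zeta_{k+1}/\zeta_k\to\mu$. It follows that, for $0\le j<m$,
	\begin{equation*}
		u_{k+j}=\tau_{k+j}\bigl(\re(\zeta_k\mu^{j+1}Av)+o(|\zeta_k|)\bigr).
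	\end{equation*}
	Insert this in $\sum_jL_ju_{k+j}=0$ and divide by $|\mu\zeta_k|$.
\end{proof}

\subsection{Construction of Zeno Trajectories}
In the other direction, a positive, geometrically decaying solution of the limiting recurrence produces a Zeno trajectory when the flow is transverse to the guard. We allow periodic directions, which will be needed for rational rotations.

\begin{proposition}\label{prop:construct}
	Let $z\in\Sigma_\infty$ and $p\ge1$ satisfy $C^pz\in\R z$ and $\lambda^\top AC^kz\ne0$ for all $k\ge0$. Suppose that there are $r\in(0,1)$ and numbers $t_k>0$ such that
	\begin{equation}\label{eq:linearized}
		t_{k+p}=r^pt_k,\qquad \sum_{j=0}^{m-1}t_{k+j}\,L_jAC^{k+j+1}z=0\qquad(k\ge0).
	\end{equation}
	Then \eqref{eq:system} has a Zeno trajectory of rate $r$.
\end{proposition}
\begin{proof}
	\emph{The return map.} By the implicit function theorem, the equation $\lambda^\top e^{TA}Cx=0$ has a unique small solution $T(x)$, of either sign, for $x\in\Sigma$ whose direction is near that of some $C^kz$. The function $T$ is smooth, depends only on the line $\R x$, and vanishes at each $C^kz$. Put $\Psi(x)=e^{T(x)A}Cx\in\Sigma$.

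	Choose a chart of the projective space of $\Sigma$ centered at $\R z$. In this chart, $\Psi^p$ induces a smooth map $\xi\mapsto M\xi+g(\xi)$, with $M$ linear, $g(0)=0$, and $Dg(0)=0$. For $0\le h<p$, let $T_h(\xi)$ be the function induced by $T\circ\Psi^h$, and let $dT_h$ be its differential at $0$.

	\emph{The linearized orbit.} Consider $y_{k+1}=Cy_k+t_kAC^{k+1}z$. By \eqref{eq:variation} and the independence of the rows $\lambda^\top C^h$, $h<m$, we can choose $y_0$ so that $y_0,\dots,y_{m-1}\in\Sigma$. Then \eqref{eq:eliminate} and \eqref{eq:linearized} give $y_k\in\Sigma$ for all $k$. The derivative of $\Psi$ at $C^kz$ is
	\begin{equation*}
		y\longmapsto Cy+dT(y)\,AC^{k+1}z,
	\end{equation*}
	and $dT(y)$ is the only coefficient that places this vector in $\Sigma$. Therefore the derivative sends $y_k$ to $y_{k+1}$, and $dT(y_k)=t_k$. With $\alpha=r^p$, the tangent vector $\xi_*$ induced by $y_0$ satisfies
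	\begin{equation}\label{eq:tangent}
		dT_h(M^k\xi_*)=\alpha^kt_h\qquad(k\ge0,\ 0\le h<p).
	\end{equation}
	Exponential polynomials with distinct bases are linearly independent. So \eqref{eq:tangent} remains true when $\xi_*$ is replaced by its component in the generalized $\alpha$-eigenspace of $M$. We make this replacement.

	\emph{The correction.} We use the Lyapunov--Perron method. Choose $\gamma\in(\alpha^2,\alpha)$ that is not the modulus of an eigenvalue of $M$. Then $|M^k\xi_*|=O(\gamma^{k/2})$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $M$ for moduli below and above $\gamma$. On sequences with norm $\|f\|=\sup_k\gamma^{-k}|f_k|$, the operator
	\begin{equation*}
		(Gf)_k=\sum_{j<k}M^{k-1-j}\Pi_-f_j-\sum_{j\ge k}M^{k-1-j}\Pi_+f_j
	\end{equation*}
	is bounded and satisfies $(Gf)_{k+1}=M(Gf)_k+f_k$. The negative powers are taken on the range of $\Pi_+$.

	For small $\delta>0$, put $\xi_k=\delta M^k\xi_*+\eta_k$. On the ball $\|\eta\|\le\delta$ we have $|\xi_k|=O(\delta\gamma^{k/2})$. Hence the map $\eta\mapsto G\bigl((g(\xi_k))_k\bigr)$ has values of norm $O(\delta^2)$ and Lipschitz constant $O(\delta)$. Its fixed point gives an orbit $\xi_{k+1}=M\xi_k+g(\xi_k)$ with
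	\begin{equation*}
		T_h(\xi_k)=\delta\alpha^kt_h+O(\delta^2\gamma^k).
	\end{equation*}
	Lift this orbit to $x_{k+1}=\Psi(x_k)$. For small $\delta$, all the numbers $\tau_k=T(x_k)$ are positive, and $\tau_k/t_k\to\delta$. By transversality, $t\mapsto\lambda^\top e^{tA}Cx_k$ is strictly monotone on $[0,\tau_k]$, so it vanishes there only at $\tau_k$. Thus \eqref{eq:orbit} holds, and the trajectory is Zeno with rate $r$.
\end{proof}

\section{Obstructions to Zeno Trajectories}\label{sec:exclusion}
In this section $P(s)=\sum_{j<m}a_js^j$ and $\theta$ are fixed. Let $\bar P$ be the polynomial with conjugate coefficients. Put $q=e^{2\ii\theta}$ and, when $P\neq0$,
\begin{equation*}
	R(s)=-\frac{\bar P(s)}{P(s/q)}.
\end{equation*}

\subsection{Limits of Approximate Solutions}
\begin{lemma}\label{lem:limit}
	Suppose that, for a sequence $\eps\to0$, there are $\eps$-solutions for $(P,\theta)$ whose rates $r_\eps$ converge to $r$.
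	\begin{enumerate}
		\item[(a)] If $r>0$, there is a probability measure $\nu$ on the unit circle whose moments $\psi(l)=\int\eta^l\,d\nu(\eta)$ satisfy
		\begin{equation}\label{eq:moments}
			P(rq^{-l-1})\,\psi(l+1)+\bar P(rq^{-l})\,\psi(l)=0\qquad(l\in\Z).
		\end{equation}
		\item[(b)] If $r=0$, $a_0\ne0$, and $q$ is not a root of unity, there is a formal power series $F$ with nonnegative coefficients such that $F(0)=1$ and $R(0)F(s/q)=R(s)F(s)$.
		\item[(c)] If $P$ is real, $q=1$, and all the phases are $\pm1$, then $P(r)=0$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	We suppress the dependence of $\tau_k$ and $\omega_k$ on $\eps$, and we pass to subsequences of $\eps$ as needed.

	(a) For a positive integer $J$, put
	\begin{equation*}
		w_k=r_\eps^{-k}e^{-\eps|k-J|},\qquad W=\sum_{k\ge0}w_k\tau_k .
	\end{equation*}
	The sum converges by the definition of $r_\eps$. For infinitely many $J$ we have $\tau_J\ge r_\eps^Je^{-\eps J/2}$, and then $W\ge e^{-\eps J/2}$. On the other hand, each fixed term of the sum is $O(e^{-\eps J})$ as $J\to\infty$. So we can choose $J$ with $\sum_{k<m}w_k\tau_k\le\eps W$.

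	Let $\nu_\eps$ be the probability measure that places mass $w_k\tau_k/W$ at $\omega_k^2$ for each $k$. Let $\nu$ be a weak limit of these measures. For fixed $l\in\Z$ and $0\le j<m$, uniformly in $k\ge j$,
	\begin{equation*}
		w_{k-j}=\bigl(r_\eps^j+O(\eps)\bigr)w_k,\qquad \omega_{k-j}^{2l}=q^{-jl}\omega_k^{2l}+O(\eps).
	\end{equation*}
	Shifting the index of summation therefore gives
	\begin{equation}\label{eq:shift}
		\frac1W\sum_{k\ge0}w_k\,\omega_k^{2l}\,\tau_{k+j}\longrightarrow(rq^{-l})^j\,\psi(l).
	\end{equation}
	Multiply $\sum_j\re(\omega_ka_j)\tau_{k+j}$ by $2w_k\omega_k^{2l+1}/W$ and sum over $k$. By \eqref{eq:approx}, and \eqref{eq:shift} with $l=0$, the result is $O(\eps)$. Since
	\begin{equation*}
		2\omega_k^{2l+1}\re(\omega_ka_j)=a_j\omega_k^{2l+2}+\bar a_j\omega_k^{2l},
	\end{equation*}
	its limit is the left side of \eqref{eq:moments}.

	(b) Let $D_k=\sup_{j\ge k}\tau_j>0$. For small $\eps$ we have $r_\eps+\eps<1$ and
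	\begin{equation*}
		\liminf_k D_{k+1}/D_k\le\limsup_kD_k^{1/k}\le r_\eps .
	\end{equation*}
	Choose $J\ge1/\eps$ with $D_{J+1}\le(r_\eps+\eps)D_J$. Then $\tau_J=D_J$, and $\tau_{J+j}/\tau_J\to0$ as $\eps\to0$ for each $j\ge1$. We may assume that $\omega_J\to\omega$. Dividing \eqref{eq:approx} at $k=J$ by $\tau_J$ yields
	\begin{equation}\label{eq:drop}
		\re(\omega a_0)=0 .
	\end{equation}
	So far only $r=0$ has been used.

	For $l\ge1$, the coefficient of $\tau_{J-l}$ in \eqref{eq:approx} at $k=J-l$ tends to
	\begin{equation*}
		\re(\omega e^{-\ii l\theta}a_0)=\pm|a_0|\sin l\theta\ne0 .
	\end{equation*}
	The error term $\eps\tau_{J-l}$ can thus be absorbed. By induction on $l$, the ratio $\tau_{J-l}/\tau_J$ converges to a finite limit $\sigma_l\ge0$. With $\sigma_0=1$ and $\sigma_l=0$ for $l<0$, we obtain
	\begin{equation*}
		\sum_{j=0}^{m-1}\re(\omega e^{-\ii l\theta}a_j)\,\sigma_{l-j}=0\qquad(l\ge0).
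	\end{equation*}
	Multiply by $2e^{-\ii l\theta}s^l$ and sum over $l$. For $F(s)=\sum_l\sigma_ls^l$, this gives
	\begin{equation*}
		\omega P(s/q)F(s/q)+\bar\omega\bar P(s)F(s)=0 .
	\end{equation*}
	Finally, \eqref{eq:drop} says that $\omega^2=-\bar a_0/a_0=R(0)$.

	(c) If $r>0$, the measure constructed in (a) is the unit mass at $1$, and \eqref{eq:moments} reads $2P(r)=0$. If $r=0$, then \eqref{eq:drop} holds with $\omega=\pm1$, so $a_0=0$.
\end{proof}

\subsection{Irrational Rotations}
Part (c) handles real eigenvalues. For non-real eigenvalues we show that the positivity in (a) and (b) is almost never available.

\begin{definition}[Diophantine Numbers]
	A complex number $q$ with $|q|=1$ is called \emph{Diophantine} here if $|q^l-1|^{1/l}\to1$ as $l\to\infty$.
\end{definition}

Such a number is not a root of unity. By the Borel--Cantelli lemma, almost every point of the circle is Diophantine. So is every algebraic point that is not a root of unity. Indeed, for such $q$, Baker's theorem \cite[Theorem 3.1]{baker} gives a constant $K$ with $|q^l-1|\ge l^{-K}$ for all $l\ge2$.

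\begin{lemma}\label{lem:cohomology}
	Let $q$ be Diophantine and $P(0)\ne0$. Remove from $\CC$ the circles about the origin that pass through a zero of $P$, and let $\Omega$ be a component of what remains. There are a nowhere vanishing holomorphic function $H$ on $\Omega$ and a constant $\kappa$, $|\kappa|=1$, such that
	\begin{equation}\label{eq:cohomology}
		\kappa H(s/q)=R(s)H(s).
	\end{equation}
	Consequently, for all positive $\rho\in\Omega$ and all $l\ge1$,
	\begin{equation}\label{eq:telescope}
		\frac{\prod_{j=0}^{l-1}|P(\rho q^j)|}{\prod_{j=1}^{l}|P(\rho q^{-j})|}=\frac{|H(\rho q^{-l})|}{|H(\rho)|}.
	\end{equation}
\end{lemma}
\begin{proof}
	The polynomials $\bar P(s)$ and $P(s/q)$ have equally many zeros in each disc about the origin. So $R$ has winding number zero on the circles about the origin in $\Omega$, and it has a holomorphic logarithm $\sum_{l\in\Z}b_ls^l$ on $\Omega$. The number $\re b_0$ is the mean of $\log|R|$ over such a circle. It vanishes because $|\bar P(s)|=|P(\bar s)|$. Set
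	\begin{equation*}
		\kappa=e^{b_0},\qquad H(s)=\exp\sum_{l\ne0}\frac{b_ls^l}{q^{-l}-1}.
	\end{equation*}
	The series converges on $\Omega$ by the root test, since $q$ is Diophantine, and \eqref{eq:cohomology} follows by comparing coefficients. The left side of \eqref{eq:telescope} equals $\prod_{j=0}^{l-1}|R(\rho q^{-j})|$, which telescopes.
\end{proof}

\begin{definition}[Unbalanced Polynomials]\label{def:unbalanced}
	The polynomial $P$ is \emph{$q$-unbalanced} if it has degree $m-1$, if $P(0)\ne0$, and if for each $\rho$ that is the modulus of a zero of $P$ there is an $l\ge1$ with
	\begin{equation}\label{eq:unbalanced}
		\prod_{j=0}^{l-1}|P(\rho q^j)|>\prod_{j=1}^{l}|P(\rho q^{-j})| .
	\end{equation}
\end{definition}

When this property holds, it is certified by at most $m-1$ inequalities of the form \eqref{eq:unbalanced}.

\begin{proposition}\label{prop:exclude}
	If $q$ is Diophantine and $P$ is $q$-unbalanced, then for some $\eps>0$ there is no $\eps$-solution for $(P,\theta)$.
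\end{proposition}
\begin{proof}
	Otherwise Lemma \ref{lem:limit} applies, with some $r\in[0,1]$.

	Suppose first that $r$ is the modulus of a zero of $P$, so that $r>0$. Iterating \eqref{eq:moments} from $\psi(0)=1$ gives
	\begin{equation*}
		|\psi(l)|\prod_{j=1}^l|P(rq^{-j})|=\prod_{j=0}^{l-1}|P(rq^j)|\qquad(l\ge1).
	\end{equation*}
	As $|\psi(l)|\le1$, this contradicts \eqref{eq:unbalanced}.

	In the remaining case, $r$ lies in a component $\Omega$ as in Lemma \ref{lem:cohomology}. Write $H(s)=\sum_jh_js^j$. We claim that a nonzero constant multiple of $H$ has nonnegative coefficients.

	If $r>0$, then \eqref{eq:moments} reads $\psi(l+1)=R(rq^{-l})\psi(l)$. By \eqref{eq:cohomology},
	\begin{equation*}
		\psi(l)=\kappa^l\,\frac{H(rq^{-l})}{H(r)}=\sum_j\frac{h_jr^j}{H(r)}\,(\kappa q^{-j})^l\qquad(l\in\Z).
	\end{equation*}
	The series converges absolutely and the points $\kappa q^{-j}$ are distinct. A finite complex measure on the circle is determined by its moments, so $h_jr^j/H(r)=\nu(\{\kappa q^{-j}\})\ge0$.

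	If $r=0$, then $\Omega$ is a disc and $\kappa=R(0)$. Let $F$ be the series from Lemma \ref{lem:limit}(b). The formal series $F/H$ is unchanged by $s\mapsto s/q$, and hence is constant. This proves the claim.

	It follows that $|H(\rho q^{-l})|\le|H(\rho)|$ for \emph{every} positive $\rho\in\Omega$ and every $l$. By \eqref{eq:telescope}, the inequality \eqref{eq:unbalanced} fails for all these $\rho$ and $l$. Since $\deg P\ge1$, the boundary of $\Omega$ contains a circle through a zero of $P$. By continuity, \eqref{eq:unbalanced} fails for all $l$ at the radius of that circle, a contradiction.
\end{proof}

\begin{proposition}\label{prop:generic}
	If $q$ is Diophantine, the $q$-unbalanced polynomials form an open set of full measure among the complex polynomials of degree less than $m$.
\end{proposition}
\begin{proof}
	Openness follows from the continuity of the zeros of a polynomial of fixed degree.

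	Write $P(s)=a\prod_{j=1}^{m-1}(s-s_j)$. The map from $(a,s_1,\dots,s_{m-1})$ to the coefficients is a smooth map of $\CC^m$, so it takes null sets to null sets. We may therefore assume that $a\ne0$ and that the $|s_j|$ are positive and distinct. Write $P(s)=(s-\rho e^{\ii\beta})Q(s)$, and fix $\rho>0$ and $Q$. By symmetry and Fubini's theorem, it suffices to show that for almost every $\beta$ the inequality \eqref{eq:unbalanced} holds at this $\rho$ for some $l$.

	Put $\vartheta=2\theta$ and $f(\beta)=\log|1-e^{\ii\beta}|$, and discard the countably many $\beta\in\vartheta\Z+2\pi\Z$. Apply \eqref{eq:telescope} to $Q$, which has no zero of modulus $\rho$. It shows that the logarithm of the ratio of the two sides of \eqref{eq:unbalanced} differs by a bounded amount from
	\begin{equation*}
		S_l(\beta)=\sum_{j=0}^{l-1}f(\beta-j\vartheta)-\sum_{j=1}^{l}f(\beta+j\vartheta).
	\end{equation*}
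	So it is enough to prove that $U=\{\beta\in\R/2\pi\Z:\sup_lS_l(\beta)=\infty\}$ has full measure. Since $f$ is even,
	\begin{align}
		S_l(-\beta-\vartheta)&=-S_l(\beta),\label{eq:reflect}\\
		S_l(\beta+\vartheta)-S_l(\beta)&=2f(\beta+\vartheta)-f\bigl(\beta-(l-1)\vartheta\bigr)-f\bigl(\beta+(l+1)\vartheta\bigr).\label{eq:step}
	\end{align}
	Because $f\le\log2$, the right side of \eqref{eq:step} is bounded below in $l$. Thus $U+\vartheta\subset U$. Irrational rotations are ergodic, so $U$ is null or has full measure.

	Suppose that $U$ is null. By \eqref{eq:reflect}, $S_l(\beta)$ is then bounded on both sides for almost every $\beta$, and so is the left side of \eqref{eq:step}. But the right side is unbounded above, because $\beta+(l+1)\vartheta$ comes arbitrarily close to $2\pi\Z$. Hence $U$ has full measure.
\end{proof}

\section{Classification of Generic Linear Hybrid Systems}\label{sec:classification}
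\subsection{The Zeno Criterion}
\begin{definition}[Regular Systems]\label{def:regular}
	The pair $(A,C)$ is \emph{regular} if the following hold.
	\begin{enumerate}
		\item[R1.] The blocking eigenvalues are separated, and $\mu/\bar\mu$ is Diophantine for each non-real blocking eigenvalue $\mu$.
		\item[R2.] For each real blocking eigenpair, $\lambda^\top Av$, $P_v(0)$, and $P_v(1)$ are nonzero.
		\item[R3.] For each non-real blocking eigenpair, $P_v$ is $(\mu/\bar\mu)$-unbalanced.
	\end{enumerate}
\end{definition}

These conditions do not depend on the scaling of $v$, and (R1) involves only $C|_{\Sigma_\infty}$.

Fix $\lambda$ and a subspace $N\subsetneq\Sigma$. Let $\mathcal M_N$ be the set of pairs $(A,C)$ for which $\Sigma_\infty=N$ and $C|_N$ is invertible. In the vector space of pairs with $CN\subset N$, it is the complement of a proper algebraic subset. It carries the topology and Lebesgue measure of that space.

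\begin{theorem}\label{thm:main}
	Let $N\subsetneq\Sigma$ be any subspace.
	\begin{enumerate}
		\item[(i)] Let $(A,C)\in\mathcal M_N$ be regular. Then \eqref{eq:system} has a Zeno trajectory if and only if $P_v$ has a zero in $(0,1)$ for some real blocking eigenpair $(\mu,v)$. The rates of the Zeno trajectories are exactly these zeros. Along a Zeno trajectory of rate $r$, the lines $\R x_k$ converge to a real blocking eigenline $\R v$ with $P_v(r)=0$.
		\item[(ii)] For each $C$ that satisfies Assumption \ref{ass:main} and (R1), the matrices $A$ for which $(A,C)$ is regular form an open set of full measure.
		\item[(iii)] The conclusions of (i) hold on an open subset of $\mathcal M_N$ that has full measure and contains every regular pair.
	\end{enumerate}
\end{theorem}
\begin{proof}
	(i) Let $(\mu,v)$ be real, with $P_v(r)=0$ and $0<r<1$. Take $z=v$, $p=1$, and $t_k=r^k$ in Proposition \ref{prop:construct}. Transversality follows from (R2), and the sum in \eqref{eq:linearized} equals $\mu^{k+1}r^kP_v(r)=0$. So there is a Zeno trajectory of rate $r$.

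	Conversely, take a Zeno trajectory of rate $r$, and let $(\mu,v)$ be given by Lemma \ref{lem:recurrence}. For every $\eps>0$, a tail of its gaps is an $\eps$-solution for $(P_v,\arg\mu)$, and every tail has rate $r$. By (R1), (R3), and Proposition \ref{prop:exclude}, $\mu$ is real. Hence $\R x_k\to\R v$, and Lemma \ref{lem:limit}(c) gives $P_v(r)=0$. By (R2), $r$ is neither $0$ nor $1$.

	(ii) For each of the finitely many blocking eigenvalues, the polynomials allowed by (R2) or (R3) form an open set of full measure. This is clear for (R2), and it is Proposition \ref{prop:generic} for (R3). Preimages under the linear surjections \eqref{eq:onto} have the same two properties.

	(iii) Let $(A,C)$ be regular and let $(A',C')\in\mathcal M_N$ be close to it. Simple eigenpairs can be chosen to vary continuously, and real ones stay real. So the blocking eigenvalues of $C'$ are separated and (R2) persists.

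	For a non-real eigenpair $(\mu,v)$ of $C$, take $\eps$ from Proposition \ref{prop:exclude}. If $(A',C')$ is close enough, the corresponding angle and the coefficients of the corresponding gap polynomial move by less than $\eps/2$. An $(\eps/2)$-solution for the new data would then be an $\eps$-solution for $(P_v,\arg\mu)$, so there is none. These are the only facts used in the proof of (i). Its conclusions therefore hold on an open set that contains the regular pairs.

	Almost every real matrix has simple eigenvalues. Near such a matrix, the map that records the real eigenvalues and one member of each conjugate pair is a submersion. Coincidences of moduli and non-Diophantine values of $\mu/\bar\mu$ occupy a null set of its target. Thus (R1) holds for almost every $C|_N$. By (ii) and Fubini's theorem, our open set has full measure.
\end{proof}

If $N=\{0\}$, there are no blocking eigenpairs and every pair is regular. Part (i) then reduces to the statement that trivially blocking systems have no Zeno trajectories.

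\subsection{Exceptional Systems}
Without (R3), a non-real eigenvalue can produce Zeno. In fact, every blocking eigenvalue does so for a suitable flow. This gives the converse of Clark's theorem.

\begin{theorem}\label{thm:converse}
	Under Assumption \ref{ass:main}, the system \eqref{eq:system} is free of Zeno trajectories for every $A$ if and only if it is trivially blocking.
\end{theorem}
\begin{proof}
	Sufficiency is Remark \ref{rmk:dwell}. For necessity, let $(\mu,v)$ be a blocking eigenpair and let $r\in(0,1)$. Since $\Sigma_\infty\ne\Sigma$, there is a real $w\in\Sigma$ with $\lambda^\top Cw=1$. Applying $\lambda^\top$ and then $\lambda^\top C$ shows that $w$ and $Cw$ are independent modulo $\Sigma_\infty$. So there is a real matrix $A$ with
	\begin{equation*}
		Aw=ACw=0,\qquad Av=rw-\mu^{-1}Cw .
	\end{equation*}
	For $X_k=\mu^k(v+r^kw)$ we have $A^2CX_k=0$, and therefore
	\begin{equation*}
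		e^{tA}CX_k=\mu^{k+1}(v+trw)+\mu^k(r^k-t)\,Cw .
	\end{equation*}
	At $t=r^k$ this equals $X_{k+1}$. Choose $\zeta\in\CC$ with $\re(\zeta\mu^k)\ne0$ for all $k$, and put $x_k=\re(\zeta X_k)$. Then $\lambda^\top e^{tA}Cx_k=\re(\zeta\mu^k)(r^k-t)$. Hence \eqref{eq:orbit} holds with $\tau_k=r^k$.
\end{proof}

Some arithmetic condition is also needed in (R1).

\begin{proposition}\label{prop:rational}
	Suppose that a non-real blocking eigenvalue has argument $\theta\in\pi\mathbb Q$. Then \eqref{eq:system} has a Zeno trajectory for all $A$ in a nonempty open set.
\end{proposition}
\begin{proof}
	Let $(\mu,v)$ be the eigenpair. Choose $p\ge1$ with $e^{\ii p\theta}=1$, and choose $\omega$ with $\re(\omega e^{\ii k\theta})\ne0$ for all $k$. Put $z=\re(\omega v/\mu)$, so that $C^pz=|\mu|^pz$. If $a_j$ are the coefficients of $P_v$, then
	\begin{equation*}
		L_jAC^{k+j+1}z=|\mu|^k\re(\omega e^{\ii k\theta}a_j).
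	\end{equation*}
	After division by $|\mu|^k$, the recurrence in \eqref{eq:linearized} therefore has $p$-periodic coefficients.

	Since \eqref{eq:onto} is onto, some $A_0$ has $P_v(s)=s^{m-1}-\frac12s^{m-2}$. For $A_0$, the transversality condition of Proposition \ref{prop:construct} holds and the recurrence is $t_{k+m-1}=\frac12t_{k+m-2}$. Its period map $(t_0,\dots,t_{m-2})\mapsto(t_p,\dots,t_{p+m-2})$ has the simple eigenvalue $2^{-p}$, which belongs to the solution $t_k=2^{-k}$.

	For $A$ near $A_0$, transversality persists. So does a simple eigenvalue in $(0,1)$ whose solution has $t_0,\dots,t_{p-1}>0$. Proposition \ref{prop:construct} now applies.
\end{proof}

\section{Affine Hybrid Systems}\label{sec:affine}
Adding a constant drift to \eqref{eq:system} gives
\begin{equation}\label{eq:affine}
	\begin{cases}
		\dot x=Ax+b,&\lambda^\top x\ne0,\\
		x^+=Cx,&\lambda^\top x=0.
	\end{cases}
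\end{equation}
A trivially blocking system of this form is a linear system with a one-dimensional blocking set, written in an affine chart.

\begin{corollary}\label{cor:affine}
	Let $n\ge2$, let $(C,\lambda)$ be trivially blocking, and put
	\begin{equation*}
		P(s)=\lambda^\top\adj(sI-C)\,b .
	\end{equation*}
	Suppose that $\lambda^\top b$, $P(0)$, and $P(1)$ are nonzero. Then, for every $A$, the system \eqref{eq:affine} has a Zeno trajectory if and only if $P$ has a zero in $(0,1)$. The rates of the Zeno trajectories are exactly these zeros, and $x_k\to0$ along each of them.
\end{corollary}
\begin{proof}
	On $\R^{n+1}$, consider the linear system with data
	\begin{equation*}
		\tilde A=\begin{bmatrix}A&b\\0&0\end{bmatrix},\qquad
		\tilde C=\begin{bmatrix}C&0\\0&1\end{bmatrix},\qquad
		\tilde\lambda=\begin{bmatrix}\lambda\\0\end{bmatrix}.
	\end{equation*}
	Its blocking set is $\R e_{n+1}$, with eigenvalue $1$ and gap polynomial $P$. It is regular by hypothesis, so Theorem \ref{thm:main}(i) applies. The last coordinate is constant along trajectories. It is nonzero on a Zeno trajectory, whose directions converge to $\R e_{n+1}$. After scaling it to $1$, we obtain exactly the Zeno trajectories of \eqref{eq:affine}.
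\end{proof}

\begin{remark}\label{rmk:planar}
	Let $n=2$, let $w$ be a unit vector in $\Sigma$, and put $t=-\lambda^\top Cw/\lambda^\top b\ne0$. Then $Cw+tb=r_*w$ with $r_*=w^\top(Cw+tb)$. It follows that $tP(r_*)=\det(r_*I-C)\,\lambda^\top w=0$, so $r_*$ is the zero of $P$. The sufficient condition stated in \cite[Theorem 5]{clark} is $-1<r_*<1$. Corollary \ref{cor:affine} shows that the negative half of this interval must be discarded; see \S\ref{ex:negative}.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{A Blocking Line}
In $\R^3$, let $\lambda=e_1$, and let $C$ exchange the first two coordinates and fix the third. Then $\Sigma_\infty=\R e_3$, $\chi(s)=s^2-1$, and
\begin{equation*}
	P_{e_3}(s)=A_{13}s+A_{23}.
\end{equation*}
Suppose that $A_{13}$, $A_{23}$, and $A_{13}+A_{23}$ are nonzero. Then the system has a Zeno trajectory exactly when $0<-A_{23}/A_{13}<1$, whatever the other seven entries of $A$ are.

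\subsection{A Rotating Blocking Plane}
In $\R^4$, let $\lambda=e_1$. Let $C$ exchange the first two coordinates and rotate the last two through an angle $\theta\in(0,\pi)$. The blocking eigenvalues are $e^{\pm\ii\theta}$, and neither is real. Let $Z_\theta$ be the set of $A$ for which a Zeno trajectory exists.
\begin{enumerate}
	\item $Z_\theta$ is nonempty for every $\theta$, by Theorem \ref{thm:converse}.
	\item $Z_\theta$ has nonempty interior if $\theta/\pi$ is rational, by Proposition \ref{prop:rational}.
	\item $Z_\theta$ is null and nowhere dense if $e^{2\ii\theta}$ is Diophantine, by Theorem \ref{thm:main}.
\end{enumerate}
The last case includes $\cos\theta=3/5$, since $(-7+24\ii)/25$ is algebraic and is not a root of unity.

\subsection{A Negative Multiplier}\label{ex:negative}
Consider \eqref{eq:affine} with
\begin{equation*}
	A=0,\qquad b=\begin{bmatrix}0\\-1\end{bmatrix},\qquad
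	C=\begin{bmatrix}-1/2&1\\1&0\end{bmatrix},\qquad
	\lambda=\begin{bmatrix}0\\1\end{bmatrix}.
\end{equation*}
Here $P(s)=-(s+\frac12)$, so $r_*=-\frac12$ and Corollary \ref{cor:affine} rules out Zeno. This can also be seen directly. The point $(\xi,0)$ resets to $(-\xi/2,\xi)$. If $\xi<0$, the trajectory never returns to the guard. If $\xi>0$, it returns at $(-\xi/2,0)$. A trajectory that avoids the origin therefore has at most two resets.

\section{Conclusions and Future Work}\label{sec:conclusion}
For every blocking set other than the whole guard, the existence of Zeno in a generic linear hybrid system is decided by the zeros in $(0,1)$ of finitely many real polynomials. Three questions remain.
\begin{enumerate}
	\item Theorem \ref{thm:main} leaves a null subset of each $\mathcal M_N$, $N\ne\{0\}$, undecided. It consists of systems that violate one of (R1)--(R3). Can Zeno be classified for every $C$ and almost every $A$? Proposition \ref{prop:rational} shows that periodic directions would have to enter the criterion.
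	\item We do not know whether ``Diophantine'' in (R1) can be replaced by ``not a root of unity.''
	\item Resets that preserve the hyperplane $\Sigma$, and guards that are half of a hyperplane, are not covered. These include mechanical impacts, where Zeno occurs at tangencies and the recurrence for the gaps would have to be expanded to second order.
\end{enumerate}

\end{document}
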